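# The Small-Noise Price of Private Dynamics in Nonlinear Multi-Agent Control near a Nondegenerate Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a team of nonlinear agents loses when each agent knows only the models within $\rho\ge1$ hops, observes only its own and its neighbors' states, and can communicate only through its motion. The agents are control-affine, with $C^s$ dynamics ($s\ge3$), input matrices of full column rank and actuator noise of size $\sigma$. They are coupled by a quadratic state cost. On a small $C^s$ ball around a problem whose optimum has quadratic growth, we construct a distributed controller with excess cost $O(\sigma^{2-1/\beta})$, where $\beta=2s+4\rho+2$. If two agents at distance $2\rho+1$ satisfy an explicit motion and coupling condition, no controller has a smaller worst-case order. Under the same conditions, computing the optimal initial costate to root-mean-square accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2/(2\beta-1)})$ bits. These exponents depend neither on the state dimension nor on the number of agents, and one more hop of model knowledge is worth exactly two derivatives.

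## 1. Introduction

In many cooperative systems an agent's dynamics are confidential, although the optimal control of every agent depends on them. Li, Yang, Zhang, Li and Xu [1] formalized this by letting each nonlinear agent use only its own and its neighbors' models and state histories. They proposed an iteration that approaches the global optimal controller by repeatedly exchanging whole trajectories. This exchange carries no cost in their formulation, so the cost of the information structure itself is left undetermined.

Limited information has been studied mostly for linear plants. Langbort and Delvenne [2] and Farokhi, Langbort and Johansson [3] obtained competitive ratios for designs based on local models. Farokhi and Johansson [4] showed that adaptation can remove the loss asymptotically. Shin et al. [5] proved that truncating the optimal feedback to a few hops is nearly optimal, with a design that uses the global model.

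Agents can also signal through their actions, as in Witsenhausen's example [6]. Sandell and Athans [7] showed that noiseless signaling can be arbitrarily cheap. Grover, Park and Sahai [8] determined the cost in Witsenhausen's example up to a constant factor. Wong and Baillieul [9] related bits to control energy for two agents with finitely many choices. Chen and Gündüz [10] designed a scheme that conveys a private target through a noisy linear plant.

In these works, however, the private data are finite-dimensional. For private functions, the closest result we know is that of Gopalan et al. [11]. They bound the communication that two parties need to estimate a known bilinear form of their distributions. Our agents have overlapping knowledge and need a nonlinear functional of their models. They must also pay for communication in control cost.

In this paper we add small actuator noise to the setting of [1]. Under Assumptions 1 and 2 below, we determine the local minimax excess cost up to constant factors. For the neighbor-only structure of [1], it is of order
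$$\sigma^{\,2-1/(2s+6)}.$$
We know of no earlier sharp rate for private nonlinear dynamics.

The upper bound combines waveform relaxation [12], nested iteration [13], adjoint error correction [14] and CountSketch [15]. The lower bound constructs models for which the optimal control depends on an inner product of two sign vectors that no agent sees together. Its last step is a mean-square variant of the Gap-Hamming arguments of [16, 17].

Section 2 formulates the problem and Section 3 studies the global optimal controller. Section 4 states the results, and Section 5 applies them to the vehicles of [1]. The two longer proofs are in the Appendix.

*Notation.* A prime denotes transposition and $|\cdot|$ the Euclidean norm. The norm and inner product of $L^2(0,T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathcal H^\gamma$ is the Sobolev space of order $\gamma$. The $N$ agents form a connected undirected graph with distance $\operatorname{dist}$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the nominal problem, the graph, $T$, $s$, $\rho$ and $\delta$.

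## 2. Problem formulation

Agent $i$ obeys
$$dx_i=f_i(x_i)\,dt+g_i(x_i)(u_i\,dt+\sigma\,dw_i),\qquad x_i(0)=x_{i0},\tag{1}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and the $w_i$ are independent standard Brownian motions. Its private data are $\theta_i=(f_i,g_i,x_{i0})$. Symbols without an index are stacked over the agents, with $g$ block diagonal. The cost is
$$J_\sigma(\theta,u)=\tfrac12\,\mathbb E\int_0^T(x'Qx+|u|^2)\,dt .\tag{2}$$
The matrix $Q\succeq0$ is public, and $Q_{ij}=0$ when $\operatorname{dist}(i,j)>1$. A block-diagonal control weight can be absorbed into $g$.

Fix integers $s\ge3$ and $\rho\ge1$, and put
$$d=2\rho+1,\qquad \beta=2s+2d .$$
The data range over the ball $\Theta=\{\theta:\|\theta-\bar\theta\|_{C^s}\le\delta\}$ around a public nominal $\bar\theta$, where
$$\|\theta-\bar\theta\|_{C^k}=\max_i\big(\|f_i-\bar f_i\|_{C^k}+\|g_i-\bar g_i\|_{C^k}+|x_{i0}-\bar x_{i0}|\big).$$

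**Assumption 1.** The functions $\bar f_i,\bar g_i$ are $C^s$, with bounded derivatives of orders $1,\dots,s$. Each $\bar g_i$ is bounded and $\bar g_i'\bar g_i\succeq cI$. There is $\bar u$ such that $J_0(\bar\theta,u)\ge J_0(\bar\theta,\bar u)+c\|u-\bar u\|^2$ for all $u\in L^2$.

Assumption 1 is in force throughout, and $\delta>0$ is fixed and sufficiently small.

**Information Structure.** At time $t$, agent $i$ may use
$$\mathcal S_i(t)=\{\theta_j:\operatorname{dist}(i,j)\le\rho\}\cup\{x_j(\tau):\tau\le t,\ \operatorname{dist}(i,j)\le1\}.$$
The case $\rho=1$ is the structure of [1], with public cost weights.

Put $U_j(t)=\int_0^tu_j\,d\tau+\sigma w_j(t)$. Since $dU_j=(g_j'g_j)^{-1}g_j'(dx_j-f_j\,dt)$, the histories of $x_j$ and $U_j$ determine each other once $\theta_j$ is known. A *distributed controller* therefore specifies each $u_i$ as a nonanticipative functional of the $\theta_j$ within distance $\rho$ and the $U_j$ within distance one. We require the closed loop to have a solution with $\mathbb E\|u\|^2<\infty$.

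Let $J_\sigma^*(\theta)$ be the infimum of (2) over all adapted controls.

**Problem 1.** Find the order, as $\sigma\to0$, of
$$\Delta(\sigma)=\inf_{u\text{ distributed}}\ \sup_{\theta\in\Theta}\ \big[J_\sigma(\theta,u)-J^*_\sigma(\theta)\big].$$

The lower bounds need two agents that interact but whose models nobody knows together. Let $\bar x$ be the nominal optimal trajectory.

**Assumption 2.** There are agents $a,b$ with $\operatorname{dist}(a,b)=d$ and a time $t_0\in(0,T)$ such that:

1. for $i=a,b$, we have $\dot{\bar x}_i(t_0)\ne0$, and $\bar x_i(t)\neq\bar x_i(t_0)$ for $t\ne t_0$;
2. $\kappa(t_0)\neq0$, where $\kappa=\bar u_a'\,[(\bar g'Q\bar g)^d]_{ab}\,\bar u_b$ along $\bar x$.

**Remark 1.** Both assumptions can be met for every $T$ on every graph of diameter at least $d$. Take scalar integrators starting at $1$, and let $Q$ be the identity plus the graph Laplacian. The cost is strongly convex and $\bar x_i(t)=\cosh(T-t)/\cosh T$. Moreover, $|[Q^d]_{ab}|$ is the number of shortest paths from $a$ to $b$.

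## 3. Preliminaries on the global optimal controller

Let $Q_0$ be $Q$ with its diagonal blocks set to zero, and let
$$H_i(x,p)=p'f_i(x)-\tfrac12|g_i(x)'p|^2+\tfrac12x'Q_{ii}x .$$
For $\sigma=0$, Pontryagin's principle gives $u_i=-g_i(x_i)'p_i$, where
$$\dot x_i=\partial_pH_i,\qquad \dot p_i=-\partial_xH_i-(Q_0x)_i,\qquad x_i(0)=x_{i0},\quad p_i(T)=0.\tag{3}$$
With $z=(x,p)$, the differential equations read $\dot z=\mathbb J\nabla H(z)$. Here $H=\sum_iH_i+\frac12x'Q_0x$ and $\mathbb J(v_1,v_2)=(v_2,-v_1)$. The nominal solution is denoted $\bar z$.

Agent $i$ can integrate its part of (3) forward from its own observations. The only thing it lacks is the vector $p_i(0)$.

We record one identity. Let $(X,P)$ solve the linearization of (3) at $\bar z$, with $X(0)=0$ and $P(T)=0$, except that $P$ jumps by $\mu$ at a time $\tau$. Let $v$ be the corresponding variation of $u=-\bar g(x)'p$. The integrand of the second variation of $J_0$ equals $-\frac d{dt}(X'P)$, so
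$$c\|v\|^2\le D_u^2J_0(\bar\theta,\bar u)[v,v]=X(\tau)'\mu.\tag{4}$$
For $\mu=0$ this forces $v=0$, then $X=0$, then $P=0$. The linearized boundary value problem is thus uniquely solvable. The same argument, with $v$ supported on agent $i$, applies to that agent's problem with $(Q_0x)_i$ frozen.

**Lemma 1.** *The following hold for $\theta\in\Theta$, with constants independent of $\delta$.*

*(a) The noiseless problem has a unique minimizer $u^*$, and $J_0(\theta,u)\ge J_0^*(\theta)+c\|u-u^*\|^2$. Its extremal satisfies $\|z^*-\bar z\|_\infty\le C\|\theta-\bar\theta\|_{C^2}$ and $\|x^*\|_{C^{s+1}}\le C$.*

*(b) Replace $Q_0x$ in (3) by $Q_0y$, for $y$ in a small fixed $L^2$ ball around $\bar x$. The resulting decoupled problems have a unique solution near $\bar z$. Its state $\Phi(y)\in\mathcal H^2$ and initial costate $\pi(y)$ are $C^2$ functions of $(x_0,Q_0y)$, with bounded derivatives. Also $\Phi(x^*)=x^*$ and $\pi(x^*)=p^*(0)$.*

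*(c) Let $G(y)$ and $K(y)$ be the derivatives of this state with respect to $x_0$ and to the forcing term. They are block diagonal, $K(y)$ is self-adjoint on $L^2$, and*
$$D\Phi(y)=K(y)Q_0,\qquad e'D\pi(y)v=\langle G(y)e,Q_0v\rangle .$$
*If $\bar K$ is the nominal value of $K$ at $\bar x$, then $I-\bar KQ_0$ is invertible on $L^2$ and $\|K(y)-\bar K\|\le C(\delta+\|y-\bar x\|)$.*

***Proof.*** (a) On bounded subsets of $L^2$, the functional $J_0(\theta,\cdot)$ is $C^2$ and lies within $C\|\theta-\bar\theta\|_{C^2}$ of $J_0(\bar\theta,\cdot)$ in the $C^2$ norm. It is therefore strongly convex on a fixed ball around $\bar u$, and has a minimizer within $C\|\theta-\bar\theta\|_{C^2}$ of $\bar u$. Outside this ball, growth follows from Assumption 1 for bounded $u$ and from $J_0\ge\frac12\|u\|^2$ for large $u$.

Gronwall's inequality gives the bound on $z^*-\bar z$. Since $\nabla H\in C^{s-1}$, we have $z^*\in C^s$. Since $\partial_pH\in C^s$, we have $x^*\in C^{s+1}$.

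(b) Apply the implicit function theorem to each shooting map $p_i(0)\mapsto p_i(T)$, whose derivative is invertible by (4). The $\mathcal H^2$ statement follows from $\ddot x_i=\nabla\partial_pH_i(z_i)\dot z_i$ and $\nabla\partial_pH_i\in C^2$.

(c) Take two solutions of the decoupled linearized equations, with forcing terms $V$ and $\tilde V$. They satisfy
$$\tfrac d{dt}(X'\tilde P-\tilde X'P)=\tilde X'V-X'\tilde V.$$
Integration gives both the symmetry of $K$ and the formula for $D\pi$. The operator $\bar KQ_0$ is compact, and $I-\bar KQ_0$ is injective by (4), hence invertible. The last bound follows by comparing the coefficients of the linearized equations. ∎

**Lemma 2.** *For every adapted control with $\mathbb E\|u\|^2<\infty$,*
$$c\,\mathbb E\|u-u^*\|^2-C\sigma^2\le J_\sigma(\theta,u)-J_\sigma^*(\theta)\le C\,\mathbb E\|u-u^*\|^2+C\sigma^2 .$$

***Proof.*** Put $v=u-u^*$ and $F(x,u)=f(x)+g(x)u$. Define
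$$M=\sup_t\Big|\int_0^tg(x)\,dw\Big|,\qquad M_1=\int_0^Tp^{*\prime}g(x)\,dw.$$
Both have bounded second moments, and $\mathbb EM_1=0$. Integrating $d[p^{*\prime}(x-x^*)]$ shows that the pathwise cost equals $J_0^*+\mathcal R(x)+\sigma M_1$, where
$$\mathcal R(x)=\int_0^T\!\Big\{\tfrac12(x-x^*)'Q(x-x^*)+\tfrac12|v|^2+p^{*\prime}\big[F(x,u)-F(x^*,u^*)-DF(x^*,u^*)(x-x^*,v)\big]\Big\}dt .$$
By Gronwall's inequality, $\|x-x^*\|_\infty\le C(\|v\|+\sigma M)$. Hence $\mathcal R(x)\le C(\|v\|^2+\sigma^2M^2)$.

Let $y$ be the noiseless trajectory driven by the same path $u$. Then $\|y-x^*\|_\infty\le C\|v\|$, and Lemma 1(a) gives $\mathcal R(y)\ge c\|v\|^2$. Moreover,
$$|\mathcal R(x)-\mathcal R(y)|\le C\|x-y\|_\infty(\|v\|+\sigma M).$$

Fix a large constant $A\ge1$. If $\|v\|\le A$, then $\|x-y\|_\infty\le C\sigma M$, so $\mathcal R(x)\ge c\|v\|^2-C\sigma^2M^2$. If $\|v\|>A$, the control energy alone gives
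$$\mathcal R(x)\ge\tfrac14\|v\|^2-\sigma|M_1|\ge\tfrac18\|v\|^2-2\sigma^2M_1^2.$$
Taking expectations proves the lemma with $J_0^*$ in place of $J^*_\sigma$. That version also implies $|J_\sigma^*-J_0^*|\le C\sigma^2$. ∎

## 4. Main results

We first count the bits needed to compute $p^*(0)$. In a *$B$-bit protocol*, the agents take turns writing at most $B$ bits in total on a public board, and the board determines whose turn it is. Agent $i$ may use the board, private coins and the data within distance $\rho$. At the end it outputs $\hat p_i$. Let
$$\mathcal E(B)=\inf_{\text{protocols}}\ \sup_{\theta\in\Theta}\big(\mathbb E|\hat p-p^*(0)|^2\big)^{1/2}.$$

**Theorem 1.** *Under Assumption 1, for every large power of two $W$ there is a protocol with root-mean-square error $O(W^{1/2-\beta})$ on $\Theta$. It uses $O(W)$ bits in $O(\log W)$ messages, whose authors and lengths are fixed in advance. In particular, $\mathcal E(B)\le CB^{1/2-\beta}$.*

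***Proof.*** See Appendix A. ∎

The agents can run this protocol through their motion and then follow (3). Let $[\cdot]$ be the projection onto a fixed ball that contains every $p_i^*(t)$ for $\theta\in\Theta$. From the time $\tau$ at which the protocol ends, agent $i$ uses
$$u_i=-g_i(x_i)'[q_i],\qquad \dot q_i=-\partial_xH_i(x_i,[q_i])-(Q_0x)_i,\qquad q_i(\tau)=[\hat p_i].\tag{5}$$

**Theorem 2.** *Under Assumption 1, $\Delta(\sigma)\le C\sigma^{2-1/\beta}$ for small $\sigma$. This is achieved with controls bounded uniformly in $\sigma$.*

***Proof.*** Divide time into slots of length $\sigma^2$. In the first slot, all agents apply $u=0$ and use their own Gaussian increments as coins.

To send a symbol $\pm1$, agent $j$ applies $u_j=(\pm1,0,\dots,0)'$ for one slot. Agents that are not sending apply zero. The first coordinate of $U_j$ then changes by $\sigma^2(\pm1+\mathcal N(0,1))$. Its sign gives the neighbors of $j$ a binary symmetric channel with a fixed crossover probability below $1/2$.

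Below capacity, the error probability of block codes can be made exponentially small in their length [18]. Hence $k$ bits can be sent in $O(k+\log(1/\sigma))$ slots, with error probability at most $\sigma^3$.

Choose $W\asymp\sigma^{-1/\beta}$ and relay every message of Theorem 1 along a spanning tree. If a decoding error makes a computation undefined, the agent uses a default value. The protocol ends at a deterministic time
$$\tau=O\big(\sigma^2(W+\log^2(1/\sigma))\big)=O(\sigma^2W).$$
The probability of any decoding error is $O(\sigma^3\log(1/\sigma))$. Therefore
$$\mathbb E\big|[\hat p_i]-p_i^*(0)\big|^2\le C(W^{1-2\beta}+\sigma^2).$$

The closed loop (1), (5) has globally Lipschitz drift and bounded Lipschitz diffusion, and $z^*$ solves its noiseless version. Also $\mathbb E|x(\tau)-x^*(\tau)|^2\le C(\tau^2+\sigma^2)$ and $|p^*(\tau)-p^*(0)|\le C\tau$. The inequalities of Gronwall and Doob give
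$$\mathbb E\sup_{t\ge\tau}|(x,q)-z^*|^2\le C(\tau^2+\sigma^2+W^{1-2\beta}).$$
The interval $[0,\tau]$ contributes $O(\tau)$ to $\|u-u^*\|^2$. Thus
$$\mathbb E\|u-u^*\|^2\le C(\sigma^2W+W^{1-2\beta})\le C\sigma^{2-1/\beta},$$
and Lemma 2 completes the proof. ∎

**Algorithm 1** (controller of agent $i$)

1. Choose a power of two $W\asymp\sigma^{-1/\beta}$.
2. Run the protocol of Appendix A, sending and relaying its coded messages by unit pulses of length $\sigma^2$.
3. Apply (5) until time $T$.

Neither upper bound can be improved.

**Theorem 3.** *Under Assumptions 1 and 2, for large $B$ and small $\sigma$,*
$$\mathcal E(B)\ge cB^{1/2-\beta},\qquad \Delta(\sigma)\ge c\,\sigma^{2-1/\beta}.$$
*The second bound holds even if every agent observes every $U_j$. Consequently,*
$$\mathcal E(B)\asymp B^{-(2s+4\rho+3/2)},\qquad \Delta(\sigma)\asymp\sigma^{\,2-1/(2s+4\rho+2)} .$$

***Proof.*** See Appendix B. ∎

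**Remark 2.** Some condition on the graph is necessary. If one agent is within distance $\rho$ of all the others, it can announce $p^*(0)$ to accuracy $\sigma$. The proof of Theorem 2 then gives $\Delta=O(\sigma^2\log(1/\sigma))$. This covers every tree of diameter less than $d$. For graphs of diameter less than $d$ with no such agent, we prove only the upper bounds.

**Remark 3.** As in [1], "private" refers to the information available to each controller. We do not claim that the signals conceal the models.

## 5. Application to the multi-UGV system

The example of [1] consists of five unmanned ground vehicles (UGVs) with unicycle dynamics, and $\rho=1$. Its edges are $12,23,25,45$, with $Q_{ij}=-2I$ on each edge. We verify both assumptions for all sufficiently small $T$. We do not verify them for the horizon $T=2$ simulated in [1].

Here $\bar f=0$, and $\bar g_i$ is smooth and periodic with $\bar g_i'\bar g_i$ a positive multiple of $I$. On the unit ball of $L^2$, the Hessian of $J_0$ is $I+O(T^2)$. Outside that ball $J_0\ge\frac12\|u\|^2$, whereas the zero control costs $O(T)$. This gives Assumption 1.

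Take $a=1$ and $b=4$, which are joined by the path $1,2,5,4$. By (3),
$$\bar u_i(t)=-(T-t)\big[\bar g_i(\bar x_{i0})'(Q\bar x_0)_i+O(T)\big].$$
The data of [1] give $(Q\bar x_0)_1=-2(4,2,\pi/8)'$ and $(Q\bar x_0)_4=2(2,1,\pi/8)'$. The initial headings along the path are $\pi/8,\pi/4,\pi/8,\pi/4$.

For $t<T$, both entries of $\bar u_1$ are therefore positive and both entries of $\bar u_4$ are negative. In particular, these two headings are strictly monotone. Up to $O(T)$, the block $[(\bar g'Q\bar g)^3]_{14}$ is a negative multiple of $\operatorname{diag}(\cos^3(\pi/8),1)$. Hence $\kappa\neq0$ and Assumption 2 holds.

For small private $C^3$ deviations from the unicycle model, the worst-case excess cost is thus of exact order $\sigma^{23/12}$. Computing the initial costate to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2/23})$ bits.

## Appendix A. Proof of Theorem 1

Put $h=1/W$. For $\ell$ a power of two, let $\mathcal P_\ell$ be the orthogonal projection onto piecewise polynomials of degree at most $s$ on $\ell$ equal intervals. These projections have nested ranges and commute with $Q_0$. For $\gamma\le s+1$,
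$$\|(I-\mathcal P_\ell)v\|\le C\ell^{-\gamma}\|v\|_{\mathcal H^\gamma}.$$
Let $\bar D=\bar KQ_0$, $L=(I-\bar D)^{-1}$ and $q_0=2^{-s-3}/\|L\|$.

**Lemma A.1.** *Fix $r>0$ and an integer $2\le\gamma\le s+1$. Let $\lambda=O(1)$ be public, and suppose $\|X-v\|\le r$ and $\|X-v\|_{\mathcal H^\gamma}\le\lambda$. Let $\mathcal T$ be a map such that*
$$\|\mathcal T(y)-X-\bar D(y-X)\|\le q_0\|y-X\|+\lambda h^\gamma\quad\text{whenever }\|y-X\|\le r.$$
*Suppose agent $i$ can compute block $i$ of $\mathcal T(v+\psi)-v-\psi$ for public $\psi$. Then $O(W)$ bits in $O(\log W)$ messages produce a public $\psi\in\operatorname{ran}\mathcal P_W$ with $\|v+\psi-X\|\le C\lambda h^\gamma$.*

***Proof.*** Start with $\psi=0$ and run through $\ell=\ell_0,2\ell_0,\dots,W$, where $\ell_0$ is a large constant. At level $\ell$, put $y=v+\psi$ and $\epsilon=X-y$. The agents announce the coordinates of $\mathcal P_\ell(\mathcal T(y)-y)$ in an orthonormal basis, rounded to multiples of $\lambda\ell^{-\gamma-1/2}$. Call the announced function $\tilde R$, and replace $\psi$ by $\psi+\mathcal P_\ell L\tilde R$.

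We have $(I-\mathcal P_\ell)\epsilon=(I-\mathcal P_\ell)(X-v)$ and $\|(I-\mathcal P_\ell)\bar D\|\le C\ell^{-2}$. Hence
$$\|\tilde R-(I-\bar D)\epsilon\|\le(q_0+C\ell^{-2})\|\epsilon\|+C\lambda\ell^{-\gamma}.$$
The new error is $(I-\mathcal P_\ell)\epsilon-\mathcal P_\ell L\big(\tilde R-(I-\bar D)\epsilon\big)$. Its norm is at most $2^{-s-2}\|\epsilon\|+C\lambda\ell^{-\gamma}$. By induction, $\|\epsilon\|\le\min(r,C_1\lambda\ell^{-\gamma})$ at each level, for a constant $C_1$.

It follows that $\|\mathcal T(y)-y\|\le C\lambda\ell^{-\gamma}$. The announced integer vector thus has dimension $O(\ell)$ and Euclidean norm $O(\sqrt\ell)$. There are $2^{O(\ell)}$ such vectors. Summing over the levels gives $O(W)$ bits. ∎

**Lemma A.2.** *Suppose two agents hold vectors $v_1,v_2$ in the unit ball of $\mathbb R^M$, with $M\le W^C$. They can publish an estimate of $v_1'v_2$ with mean-square error $O(1/W)$, using $O(W)$ bits in $O(1)$ messages.*

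***Proof.*** We use CountSketch [15]. The first agent announces $O(\log W)$-bit seeds for four-wise independent signs and for a pairwise independent assignment of coordinates to $W$ buckets. Let $A_1,A_2\in\mathbb R^W$ be the signed bucket sums of $v_1,v_2$. Expanding the square shows that $A_i'A_j$ has mean $v_i'v_j$ and variance at most $2/W$.

In particular, $|A_1|>2$ has probability $O(1/W)$. In that event the estimate is zero. Otherwise, the first agent rounds the coordinates of $A_1$, independently and without bias, to adjacent multiples of $W^{-1/2}$. It announces the result in $O(W)$ bits. The second agent announces the inner product of this vector with $A_2$, clipped to $[-1,1]$ and rounded to accuracy $1/W$. The random rounding adds variance at most $\mathbb E|A_2|^2/(4W)$. ∎

The protocol has three steps.

**Step 1: the trajectory.** Say that $y$ has *depth* $k$ if each $y_j$ is determined by the board and the data at distance less than $k$ from $j$. If $y$ has depth $k$, then $\Phi(y)$ has depth $k+1$. Agent $i$ can compute block $i$ of any function of depth at most $\rho+1$.

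By Lemma 1, the pair $\mathcal T=\Phi$, $X=x^*$ satisfies the inequality in Lemma A.1 for a small fixed $r$. Apply that lemma with $v=\bar x$, $\gamma=s+1$ and $\lambda=C$, and call the result $y^0=v+\psi$.

For $k=1,\dots,\rho$, apply it again with $v=\Phi(y^{k-1})$, $\gamma=2$ and $\lambda=Ch^{s+2k-1}$. This is allowed because $\|\Phi(y^{k-1})-x^*\|_{\mathcal H^2}\le C\|y^{k-1}-x^*\|$. We obtain $y^k$ of depth $k$ with
$$\|y^k-x^*\|\le Ch^{s+2k+1},\qquad 0\le k\le\rho.\tag{A.1}$$

**Step 2: the sensitivity.** Fix a coordinate vector $e\in\mathbb R^{nN}$, and let $X$ solve $X=G(x^*)e+K(x^*)Q_0X$. It is the state part of a bounded solution $Z$ of (3) linearized at $z^*$. The coefficients of that linear system are bounded in $C^{s-2}$, so $Z$ is bounded in $C^{s-1}$. Since $\dot X=\nabla\partial_pH(z^*)Z$, the function $X$ is bounded in $C^s$.

Define $\mathcal T^k(Y)=G(y^k)e+K(y^k)Q_0Y$. By Lemma 1 and (A.1),
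$$\|\mathcal T^k(Y)-X-K(y^k)Q_0(Y-X)\|_{\mathcal H^2}\le Ch^{s+2k+1}.$$
Apply Lemma A.1, with a large constant $r$, to $\mathcal T^0$ with $v=0$, $\gamma=s$ and $\lambda=C$. This gives $Y^0$. For $k=1,\dots,\rho$, apply it to $\mathcal T^k$ with $v=\mathcal T^{k-1}(Y^{k-1})$, $\gamma=2$ and $\lambda=Ch^{s+2k-2}$. We obtain $Y^k$ of depth $k$ with $\|Y^k-X\|\le Ch^{s+2k}$.

**Step 3: the correction.** Put $y=y^\rho$, $Y=Y^\rho$, $K=K(y)$ and $G=G(y)$. Define the residuals
$$R=\Phi(y)-y,\qquad S=Ge-(I-KQ_0)Y.$$
Agent $i$ knows $R_i$, $S_i$ and block $i$ of $K$. By Steps 1 and 2,
$$\|y-x^*\|+\|R\|\le Ch^{\beta/2},\qquad\|S\|\le Ch^{\beta/2-1}.$$

Taylor expansion gives $x^*-y=(I-KQ_0)^{-1}R+O(h^\beta)$. By Lemma 1(c),
$$e'p^*(0)=e'\pi(y)+\langle Ge,Q_0(I-KQ_0)^{-1}R\rangle+O(h^\beta).$$
Substituting $Ge=S+(I-KQ_0)Y$ and using the symmetry of $K$ yields
$$e'p^*(0)=e'\pi(y)+\langle Q_0Y,R\rangle+\langle S,Q_0R\rangle+\langle S,Q_0KQ_0(I-KQ_0)^{-1}R\rangle+O(h^\beta).\tag{A.2}$$

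The first two terms are sums of numbers known to individual agents. They are announced to accuracy $h^{2\beta}$ with $O(\log W)$ bits.

The third term is the sum of $\langle S_i,Q_{ij}R_j\rangle$ over adjacent $i,j$. The function $R$ is the sum of a bounded element of $\mathcal H^2$ and an element of $\operatorname{ran}\mathcal P_W$. Projecting both factors by $\mathcal P_{W^\beta}$ therefore changes the term by $O(h^{2\beta})$. After rescaling, Lemma A.2 estimates it with root-mean-square error $O(h^{\beta-1}h^{1/2})$.

For the fourth term, take a power of two $\ell\asymp W^{1/3}$. Since $K$ is self-adjoint and bounded from $L^2$ to $\mathcal H^2$, we have $\|K-\mathcal P_\ell K\mathcal P_\ell\|\le C\ell^{-2}$. Replacing $K$ by $\mathcal P_\ell K\mathcal P_\ell$ changes the term by $O(h^{\beta-1/3})$. It then depends only on $\mathcal P_\ell R$, $\mathcal P_\ell S$ and $\mathcal P_\ell K\mathcal P_\ell$. Their $O(W^{2/3})$ entries are announced to accuracy $h^{2\beta}$ with $O(W)$ bits.

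Repeating Steps 2 and 3 for each of the $nN$ vectors $e$ proves the theorem. ∎

## Appendix B. Proof of Theorem 3

Mutual information is measured in nats.

**Lemma B.1.** *Let $\xi,\eta$ be independent and uniform on $\{\pm1\}^W$. Suppose they are conditionally independent given $\Pi$, and $I(\xi,\eta;\Pi)\le W/4096$. Let $|\lambda_k|\ge\lambda>0$ for all $k$. Then every function $\hat\Lambda$ of $(\Pi,\xi)$, or of $(\Pi,\eta)$, satisfies*
$$\mathbb E\Big(\hat\Lambda-\sum_k\lambda_k\xi_k\eta_k\Big)^2\ge W\lambda^2/64 .$$

***Proof.*** Let $C_\xi,C_\eta$ be the conditional covariances given $\Pi$, and let $M=\operatorname{diag}(\lambda_k)$. By conditional independence, the conditional error is at least $\operatorname{tr}(MC_\xi MC_\eta)$.

With probability at least $1/2$, both conditional laws have relative entropy at most $W/2048$ with respect to the uniform law. Fix such a value of $\Pi$. Marton's inequality [19] states that a law on $\{\pm1\}^W$ of relative entropy $D$ can be coupled to the uniform law with mean Hamming distance at most $\sqrt{WD/2}$. Here this gives mean squared Euclidean distance at most $W/16$.

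For any orthogonal projection $P$ of rank $k=\lceil W/4\rceil$, the triangle inequality now yields
$$\sqrt{\operatorname{tr}(PC_\xi)}\ge\sqrt k-\sqrt W/4\ge\sqrt k/2.$$
So the $k$-th smallest eigenvalue of $C_\xi$ is at least $1/4$, and likewise for $C_\eta$. Thus $C_\xi\succeq P_1/4$ and $C_\eta\succeq P_2/4$ for orthogonal projections $P_1,P_2$ of rank at least $3W/4$.

The space $\{v\in\operatorname{ran}P_2:Mv\in\operatorname{ran}P_1\}$ has dimension at least $W/2$. Hence
$$\operatorname{tr}(MC_\xi MC_\eta)\ge\tfrac1{16}\|P_1MP_2\|_F^2\ge W\lambda^2/32.\qquad∎$$

The rest of the proof has five steps. The first four embed such an inner product in the optimal control.

**Step 1: perturbations of the models.** For $i=a,b$, choose $\nu_i\in\mathbb R^n$ with $\nu_i'\dot{\bar x}_i\ne0$ and $\bar g_i'\nu_i\ne0$ at time $t_0$. Near $\bar x_i(t_0)$, define $\tau_i(x)$ by $\nu_i'\bar x_i(\tau_i(x))=\nu_i'x$.

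By Assumption 2, there is an open ball $O_i$ around $\bar x_i(t_0)$ such that $\tau_i(\bar x_i(t))=t$ whenever $\bar x_i(t)\in O_i$. Take $\chi_i\in C_c^\infty(O_i)$ equal to one near $\bar x_i(t_0)$. Fix $t_*>t_0$ so close to $t_0$ that $\chi_i=1$ near $\bar x_i([t_0,t_*])$. Step 4 may decrease $t_*$ further, independently of $W$.

For a smooth function $\phi$ of time, put $\tilde\phi=\chi_i\cdot(\phi\circ\tau_i)$ and define
$$g_i=\sqrt{1+2\tilde\phi}\;\bar g_i,\qquad f_i=\bar f_i+\tilde\phi\,\bar g_i\bar g_i'\,\bar p_i(\tau_i).$$
The Hamiltonian becomes $H_i=\bar H_i+\tilde\phi\,l_i$, where
$$l_i(x,p)=p'\bar g_i(x)\bar g_i(x)'\big(\bar p_i(\tau_i(x))-p\big).$$
Along $\bar z$ we have $l_i=0$ and $\partial_pl_i=\bar g_i\bar u_i$.

Let $h=(t_*-t_0)/W$ and $t_k=t_0+kh$. For $0\le k<W$, call $[t_k,t_{k+1}]$ cell $k$. Fix a subspace of $C_c^\infty(\frac14,\frac34)$ of dimension $4nN+1$, and let $\Sigma$ be its sphere $\|\Psi^{(d+1)}\|_{L^2}=c_0$. For $\Psi\in\Sigma$, the bumps of cell $k$ are
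$$\phi_a=h^s\Psi^{(2d)}(\varsigma),\qquad\phi_b=h^s\Psi^{(2d+1)}(\varsigma),\qquad\varsigma=(t-t_k)/h.$$
A sum of bumps, one per cell and with coefficients in $[-1,1]$, changes the models by at most $Cc_0h^{s-j}$ in $C^j$ for $j\le s$. Choose $c_0$ so that the change in $C^s$ is at most $\delta/2$.

**Step 2: exact cancellation of the individual effects.** We choose points $\mathsf z_k$ and profiles $\Psi_k$ backward in time, starting from $\mathsf z_W=\bar z(t_*)$.

Given $\mathsf z_{k+1}$, consider the Hamiltonian system with the bumps $\alpha_a\phi_a$ and $\alpha_b\phi_b$ of cell $k$, where $\alpha\in[-1,1]^2$. Solve it backward from $z(t_{k+1})=\mathsf z_{k+1}$, and let $F(\Psi,\alpha)=z(t_k)$. For $\alpha\in\{\pm1\}^2$, write
$$F=F_0+\alpha_aF_a+\alpha_bF_b+\alpha_a\alpha_bF_{ab}.$$
Since $F(-\Psi,\alpha)=F(\Psi,-\alpha)$, the continuous map $(F_a,F_b):\Sigma\to\mathbb R^{4nN}$ is odd. By the Borsuk–Ulam theorem it vanishes at some $\Psi_k$. Set $\mathsf z_k=F_0(\Psi_k)$ and $D_k=F_{ab}(\Psi_k)$.

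The bumps change the vector field by $O(h^{s-1})$. On the cell, therefore,
$$|z-\bar z|\le(1+Ch)\,|\mathsf z_{k+1}-\bar z(t_{k+1})|+Ch^s .$$
Since $F_0$ is an average of four values of $F$, induction shows that all these solutions stay within $Ch^{s-1}\le Ch^2$ of $\bar z$.

For $\xi,\eta\in\{\pm1\}^W$, define a path $\tilde z$ as follows:

- before $t_0$, it is the solution of the nominal system that ends at $\mathsf z_0$;
- on cell $k$, it is the solution above with $\Psi=\Psi_k$ and $\alpha=(\xi_k,\eta_k)$;
- after $t_*$, it equals $\bar z$.

Let $\theta(\xi,\eta)$ carry all these signed bumps, with initial state $\tilde x(0)$. This initial state does not depend on the signs, and $\theta(\xi,\eta)\in\Theta$ for large $W$. Only $\theta_a$ depends on $\xi$, and only $\theta_b$ depends on $\eta$.

Whenever $\tilde x_i(t)\in\operatorname{supp}\chi_i$, we have $\tau_i(\tilde x_i(t))=t+O(h^2)$. So $\tilde z$ meets each bump only during that bump's own cell. It follows that $\tilde z$ solves (3) for $\theta(\xi,\eta)$ exactly, apart from jumps $\xi_k\eta_kD_k$ at the times $t_k$.

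**Step 3: the size of the jumps.** Let $\mu(t)\in\mathbb R^{nN}$ have block $\nabla\tau_a(\bar x_a(t))$ at $a$, block $-\nabla\tau_b(\bar x_b(t))$ at $b$, and zeros elsewhere. We claim that
$$D_k=c_0^2\,\kappa(t_k)\,h^\beta\,(0,\mu(t_k))+O(h^{\beta+1}).\tag{B.1}$$
Since $D_k$ is the average of $\partial_{\alpha_a}\partial_{\alpha_b}F$ over $[-1,1]^2$, it suffices to prove this expansion for that derivative, uniformly in $\alpha$.

Write $H=\bar H+\alpha_ar_a+\alpha_br_b$, with $r_i=\tilde\phi_il_i$. Its second and third derivatives are bounded near $\bar z$ because $s\ge3$. Below, $\bar g$, $\bar u$ and $\kappa$ are evaluated at $t_k$. Along the solution,
$$\tau_i=t+O(h^2),\qquad l_i=O(h^2),\qquad\partial_pl_i=\bar g_i\bar u_i+O(h).$$

The variation $\zeta^b=\partial z/\partial\alpha_b$ satisfies
$$\dot\zeta^b=\mathbb J\nabla^2H\,\zeta^b+\mathbb J\nabla r_b,\qquad\zeta^b(t_{k+1})=0.$$
The forcing is $\phi_b(t)\bar g_b\bar u_b+O(h^{s+1})$ in the $x_b$ equation and $O(h^s)$ in the $p_b$ equation.

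Expand $\zeta^b$ in its Picard series, in which every integration contributes a factor $h$. The only coefficients that link different agents carry $x_j$ into $\dot p_i$, with factor $-Q_{ij}$. Within an agent, $p_i$ enters $\dot x_i$ with factor $-\bar g_i\bar g_i'+O(h)$. At distance $j$ from $b$, the state part of $\zeta^b$ is therefore $O(h^{s+2j+1})$ and the costate part is $O(h^{s+2j})$.

At agent $a$, the leading term comes from the shortest paths and involves exactly $2d$ integrations of $\phi_b$:
$$(\zeta^b)_{p_a}=-h^{s+2d}\,\Psi^{(1)}(\varsigma)\,[Q(\bar g\bar g'Q)^{d-1}]_{ab}\,\bar g_b\bar u_b+O(h^{s+2d+1}).$$
The same reasoning applies to $\zeta^a=\partial z/\partial\alpha_a$. Up to errors $O(h^{s+2d+1})$, we obtain
$$\nabla l_a\cdot\zeta^b=-\kappa h^{s+2d}\Psi^{(1)},\qquad\nabla l_b\cdot\zeta^a=-\kappa h^{s+2d}\Psi .$$

The mixed variation vanishes at $t_{k+1}$ and solves the same linear equation with forcing
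$$\mathbb J\big[\nabla^3H(\zeta^a,\zeta^b)+\nabla^2r_a\,\zeta^b+\nabla^2r_b\,\zeta^a\big].$$
The first term is $O(h^\beta)$. Indeed, $\nabla^3H$ does not link different agents, and $\operatorname{dist}(a,j)+\operatorname{dist}(j,b)\ge d$ for every agent $j$. Next,
$$\nabla^2r_a\zeta^b=\nabla\tilde\phi_a(\nabla l_a\cdot\zeta^b)+\nabla l_a(\nabla\tilde\phi_a\cdot\zeta^b)+\tilde\phi_a\nabla^2l_a\,\zeta^b+l_a\nabla^2\tilde\phi_a\,\zeta^b .$$
The last three terms are $O(h^\beta)$, because $\tilde\phi_a$ depends only on $x_a$. The term $\nabla^2r_b\zeta^a$ is treated in the same way. The forcing thus equals
$$\kappa h^{\beta-1}\big(0,\ \Psi^{(2d+1)}\Psi^{(1)}\nabla\tau_a+\Psi^{(2d+2)}\Psi\,\nabla\tau_b\big)+O(h^\beta).$$
Since $d$ is odd, integration by parts gives $\int\Psi^{(2d+1)}\Psi^{(1)}=-c_0^2$ and $\int\Psi^{(2d+2)}\Psi=c_0^2$. Integrating backward over the cell proves (B.1).

**Step 4: the true optimum.** Let $Z(\cdot,\tau)=(X,P)$ solve the nominal linearized boundary value problem with jump $(0,\mu(\tau))$ at time $\tau$. Let $v(\cdot,\tau)$ be its control variation, as in (4).

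By Lemma 1(a), $z^*=\bar z+O(h)$. The difference $z^*-\tilde z$ therefore solves a linear equation whose coefficient is $\mathbb J\nabla^2\bar H(\bar z)+O(h)$. It has homogeneous boundary conditions and jumps $-\xi_k\eta_kD_k$. By unique solvability, the Green's function of this problem is within $O(h)$ of the nominal one. Summing $W$ errors of size $O(h^{\beta+1})$ gives, for $t<t_0$,
$$z^*(t)-\tilde z(t)=-c_0^2h^\beta\sum_k\xi_k\eta_k\,\kappa(t_k)Z(t,t_k)+O(h^\beta).\tag{B.2}$$

In particular, $z^*$ meets no bump before $t_0$. On $[0,t_0)$ put $\tilde u=-\bar g(\tilde x)'\tilde p$, which does not depend on the signs. Then
$$u^*(t)-\tilde u(t)=-c_0^2h^\beta\sum_k\xi_k\eta_k\,\kappa(t_k)v(t,t_k)+O(h^\beta).\tag{B.3}$$

We claim that $v(\cdot,t_0)$ does not vanish identically on $[0,t_0)$. If it did, then $X(t_0)=0$, and (4) would give $v=0$ on all of $[0,T]$. But $v$ jumps by $-\bar g'\mu(t_0)$ at $t_0$, and this is nonzero by the choice of $\nu_i$. The claim also implies $P(0)\ne0$, since otherwise $Z$ would vanish before $t_0$.

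Choose a nonzero coordinate of $P(0)$, and let $\Lambda_1$ be that coordinate of $p^*(0)$. Choose an agent $i$ with $v_i(\cdot,t_0)\not\equiv0$ on $[0,t_0)$, and let
$$\Lambda_2=\int_0^{t_0}v_i(t,t_0)'u_i^*(t)\,dt.$$
If $t_*$ is close enough to $t_0$, continuity in $\tau$ shows that each of $\Lambda_1,\Lambda_2$ has the form
$$\text{constant}+\sum_k\lambda_k\xi_k\eta_k+O(h^\beta),\qquad|\lambda_k|\ge ch^\beta.$$
Let the signs be uniform and $W$ large. For any $\Pi$ and $\hat\Lambda$ as in Lemma B.1, it follows that
$$\mathbb E(\hat\Lambda-\Lambda_j)^2\ge cWh^{2\beta}-Ch^{2\beta}\ge cW^{1-2\beta},\qquad j=1,2.\tag{B.4}$$

**Step 5: the information bounds.** Since $\operatorname{dist}(a,b)>2\rho$, the data available to each agent depend on at most one of $\xi,\eta$.

For a $B$-bit protocol, take $W=4096B$, and let $\Pi$ consist of the board and all coins. For fixed coins, the pairs $(\xi,\eta)$ that produce a given board form a product set. Hence $\xi,\eta$ are conditionally independent given $\Pi$, and $I(\xi,\eta;\Pi)\le B$. Applying (B.4) to $\Lambda_1$ gives $\mathcal E(B)^2\ge cB^{1-2\beta}$.

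For a distributed controller, let $\Pi$ be the history of all the $U_j$ on $[0,t_0]$. By Girsanov's theorem for processes of diffusion type [20, Ch. 7], the law of $\Pi$ given $(\xi,\eta)$ has density
$$\prod_j\exp\Big(\frac1{\sigma^2}\int_0^{t_0}u_j'\,dU_j-\frac1{2\sigma^2}\int_0^{t_0}|u_j|^2dt\Big)$$
with respect to the law of $\sigma w$. A factor is read as zero where its energy is infinite. As a functional of $\Pi$, each factor depends on at most one of $\xi,\eta$, even if every agent observes every $U_j$. So $\xi,\eta$ are again conditionally independent given $\Pi$.

Let $\mathcal D=\mathbb E\|u-u^*\|^2$, averaged also over the signs. Mutual information is at most the mean relative entropy with respect to any fixed law. We take the law with drift $\tilde u$. By (B.3) and the independence of the products $\xi_k\eta_k$,
$$I(\xi,\eta;\Pi)\le\frac1{2\sigma^2}\,\mathbb E\int_0^{t_0}|u-\tilde u|^2dt\le\frac{\mathcal D+CW^{1-2\beta}}{\sigma^2}.$$
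Take $W=\lceil A\sigma^{-1/\beta}\rceil$, with the constant $A$ so large that $CW^{1-2\beta}\le\sigma^2W/8192$.

If $\mathcal D\le\sigma^2W/8192$, then (B.4) applies to the estimate $\int_0^{t_0}v_i(t,t_0)'u_i(t)\,dt$ of $\Lambda_2$. The Cauchy–Schwarz inequality then gives $\mathcal D\ge cW^{1-2\beta}$. In all cases, therefore,
$$\mathcal D\ge c\min(\sigma^2W,\,W^{1-2\beta})\ge c\,\sigma^{2-1/\beta}.$$
By Lemma 2, the excess cost for some $\theta(\xi,\eta)$ is at least $c\sigma^{2-1/\beta}-C\sigma^2$. This proves the theorem. ∎
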